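# A strict principle of optimality for Volterra integral equations with quasi-analytic or completely monotone kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Volterra control problems with unconstrained controls, smooth data with bounded derivatives, and a Hamiltonian that is uniformly convex in the control. No convexity in the state is assumed. Suppose that the control acts in every input direction of the memory kernel, and that the kernel is quasi-analytic up to the diagonal or completely monotone (possibly singular, if there is no terminal cost). We prove that changing an optimal control by $v$ after a time $\tau>0$ raises the cost by at least $\gamma(\tau)\|v\|_{L^2}^2$, where $\gamma(\tau)>0$ is independent of the initial data. Consequently optimal trajectories do not branch. At positive times the value function is smooth in the state near every optimal trajectory, and its finite-dimensional approximations converge there with all derivatives. The same holds for general nonlinear kernels with analytic data, with $\gamma$ depending on the initial data. The conclusion fails for some kernel in every non-quasi-analytic Denjoy–Carleman class, and for some positive kernels that are analytic off the diagonal.

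## 1. Introduction and statement of the problem.

Consider the controlled Volterra equation
$$x(t)=x_0(t)+\int_0^t f(t,s,x(s),u(s))\,ds,\qquad f(t,s,x,u)=k(t,s)\,g(s,x,u),\tag{1.1}$$
with $x_0\in C([0,T];\mathbb R^n)$, and the cost
$$J(u)=\int_0^T F(t,x(t),u(t))\,dt+F_0(x(T)),\qquad u\in L^2(0,T;\mathbb R^m).\tag{1.2}$$
"Optimal" will always mean globally minimizing. The function $g$ takes values in a separable Hilbert space $Z$. Every $f$ that is smooth in $t\in[0,T]$ has this form: take $Z=H^1(0,T;\mathbb R^n)$ and $g=f(\cdot,s,x,u)$, and let $k$ be evaluation at $t$.

The history up to time $\tau$ affects the future only through the *state*
$$y_\tau(t)=x_0(t)+\int_0^{\min(t,\tau)}f(t,s,x(s),u(s))\,ds.\tag{1.3}$$
Let $J_\tau(y,u)$ be the cost of the problem started at time $\tau$ with $y$ in place of $x_0$. Its infimum is the value function $V(\tau,y)$.

Belbas [Be] parametrized the state by Taylor coefficients and replaced $f$ by polynomials in $t$. This gives finite-dimensional dynamic programming equations whose values converge to $V$. He also related the gradient of $V$ to the adjoint integral equation, assuming that the dynamic programming equation has a classical solution. In nonconvex problems $V$ is generally not differentiable everywhere. We ask whether it is smooth along the optimal trajectories, where feedback synthesis needs it.

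For smooth ordinary differential problems with strictly convex Hamiltonians the answer is yes [CSi, CF]. An analogue for mean field control was proved in [BC, CSo]. We follow the general plan of those papers, in which a uniqueness theorem for the optimality system leads to stability and then to smoothness. For equations with memory, known results include viscosity solutions [CT], dynamic programming and directional derivatives for fractional systems [G1, G2], linear-quadratic feedback [HLY], and feedback synthesis in the presence of noise [BF]. We know of no earlier theorem giving smoothness along all optimal trajectories of nonconvex deterministic Volterra problems.

Under the smoothness and Legendre conditions (H1), (H2) of section 2, we prove the following.

1. Suppose that $g_u$ is uniformly surjective, and that $k$ is quasi-analytic in $s$ or is a completely monotone convolution kernel (bounded, if $F_0\not\equiv0$). If $u$ is optimal and $v=0$ on $(0,\tau)$, then $J(u+v)-J(u)\ge\gamma(\tau)\|v\|^2$. We can take $\gamma(\tau)=c\tau^\nu$ for quasi-analytic kernels, and for fractional kernels without terminal cost (Theorem 4.1).
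2. If $f,F,x_0$ are analytic, the inequality holds for some $\gamma(\tau)>0$ without the surjectivity condition (Theorem 4.2).
3. In either case, $V(\tau,\cdot)$ is $C^\infty$ on a ball of radius $c\gamma(\tau)^2$ about every optimal state. For data continuous in time, dynamic programming holds there classically. The polynomial approximations converge there with all derivatives in the state, and their controls are optimal to second order in the approximation error (Theorems 4.3, 5.1, 5.2).
4. Quasi-analyticity is the exact threshold among Denjoy–Carleman classes. For a cascade of first-order lags with rates $j^\theta$, the inequality in item 1 holds if $\theta>2$ and can fail if $1<\theta<2$ (section 6).

One might try to repeat the argument used for differential equations. There, two optimal controls that agree on $(0,\tau)$ have the same state and co-state at time $\tau$, and uniqueness for the Hamiltonian Cauchy problem finishes the proof. Here the adjoint equation involves the whole future, and it has no well-posed forward Cauchy problem in general. We need instead a unique continuation theorem, whose validity depends on the kernel.

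## 2. Derivation of the inequalities for the co-state.

We write $\|\cdot\|$ for the $L^2$ norm and $*$ for convolution of functions extended by zero. The letters $c,C$ denote positive constants.

The operator $k(t,s):Z\to\mathbb R^n$ is assumed norm-continuous for $0\le s<t\le T$, with $\kappa(r):=\sup_{t-s=r}|k(t,s)|$ integrable. If $F_0\not\equiv0$, we assume continuity up to the diagonal. Set $|||k|||=\int_0^T\kappa$ if $F_0\equiv0$, and $|||k|||=\sup\kappa$ otherwise. Polynomial kernels are dense in this norm, by a cutoff near the diagonal in the first case and Weierstrass's theorem.

For a measure $\psi=\chi\,dt+\eta\,\delta_T$, where $\eta=0$ if $F_0\equiv0$, put
$$(Kh)(t)=\int_0^tk(t,s)h(s)\,ds,\qquad (K^*\psi)(s)=\int_s^Tk(t,s)^\top\chi(t)\,dt+k(T,s)^\top\eta .$$
These operators are compact from $L^2$ to $L^2$ and from $L^\infty$ to $C$, since this is true for polynomial kernels.

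**(H1)** The functions $g,F,F_0$ are $C^\infty$ in $(x,u)$ and measurable in $t$. Their $(x,u)$-derivatives of each positive order are bounded, with the single exception of $F_u$. The functions $g,F,F_u$ are bounded at $(x,u)=(0,0)$. Moreover $F\ge c|u|^2-C$ and $F_0\ge-C$.

Let $H(t,x,u,p)=F(t,x,u)+p\cdot g(t,x,u)$. Each control has a co-state, defined by the linear backward equation
$$\psi=H_x(t,x,u,p)\,dt+\nabla F_0(x(T))\,\delta_T,\qquad p=K^*\psi .\tag{2.1}$$
Gronwall's inequality gives $|p|\le P$, where $P$ depends only on $\kappa$ and the bounds for $g_x,F_x,\nabla F_0$.

**(H2)** $H_{uu}\ge cI$ whenever $|p|\le P+1$.

We assume (H1) and (H2) throughout. The next condition is assumed only where stated; it makes $Z$ finite-dimensional.

**(H3)** $|g_u^\top q|\ge c|q|$ for all $q\in Z$.

For example, (H2) and (H3) hold if $g=g_0(t,x)+u$ and $F_{uu}\ge cI$.

The results of this section hold, with the same constants, for problems started at a later time and for kernels sufficiently close to $k$. Set $\Phi(u)=H_u(\cdot,x,u,p)$.

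Take two controls $u$ and $u+v$. Denote the corresponding differences of $x$, $p$, $\psi$, $\Phi$ by $z$, $q$, $\chi\,dt+\eta\delta_T$, $\varphi$. By (H1) and (H2),
$$\begin{aligned}|z|&\le C\kappa*(|z|+|v|),&\qquad |v|&\le C(|z|+|q|+|\varphi|),\\ |\chi|&\le C(|z|+|v|+|q|),& |\eta|&\le C|z(T)|\quad\text{if }F_0\not\equiv0.\end{aligned}\tag{2.2}$$
These constants do not depend on $x_0$.

**Lemma 2.1.** There is $\Lambda$, independent of $x_0$, such that
$$|J(u+v)-J(u)-\langle\Phi(u),v\rangle|\le\Lambda\|v\|^2,\qquad \|\Phi(u)\|^2\le4\Lambda\,(J(u)-\inf J).\tag{2.3}$$
Every minimizing sequence has a subsequence converging in $L^2$ to an optimal control. Optimal controls satisfy $\|u\|_\infty+\|x\|_\infty\le C(1+\|x_0\|_\infty)$.

**Proof:** By (2.2), $\|z\|\le C\|v\|$, and $|z(T)|\le C\|v\|$ if $F_0\not\equiv0$. Let $\Delta$ denote increments with $p$ held fixed. Since $z=K\Delta g$, we have $\int p\cdot\Delta g=\langle\psi,z\rangle$. Hence
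$$J(u+v)-J(u)=\int_0^T(\Delta H-H_x\cdot z)\,dt+\Delta F_0-\nabla F_0\cdot z(T).$$
Taylor's formula gives the first inequality. The choice $v=-\Phi(u)/(2\Lambda)$ gives the second.

A minimizing sequence is bounded in $L^2$, and $\Phi\to0$ along it. By compactness of $K$ and $K^*$, the functions $x$ and $p$ converge in $L^2$ along a subsequence. The second inequality of (2.2) shows that the controls converge too, and the limit is optimal by continuity of $J$.

Finally, $\Phi(u)=0$ implies $|u|\le C(1+|x|)$. Inserting this in (1.1) gives the last assertion. ///

**Lemma 2.2.** If $v$ is bounded, then $\|v\|_\infty\le C(\|v\|+\|\varphi\|_\infty)$.

**Proof:** Apply Gronwall's inequality forward to $z$ and backward to $q$. Then (2.2) gives $|v|\le C|\varphi|+h*|v|+C\|v\|$ with a fixed $h\in L^1(\mathbb R)$. Split $h$ into a bounded function and a function of $L^1$ norm at most $1/2$. The first contributes at most $C\|v\|$, and the second at most $\frac12\|v\|_\infty$. ///

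Now put $w=|q|+|\varphi|$. Eliminating $z$ from (2.2), we obtain a constant $C_0$ and a function $0\le r\in L^1(0,T)$ such that $|v|\le C_0w+r*w$ and
$$q=K^*(\chi\,dt+\eta\delta_T),\qquad|\chi|\le C_0w+r*w,\qquad|\eta|\le C_0\int_0^Tw .\tag{2.4}$$
If $v=0$ on $(0,\tau)$, then $z=0$ and $\varphi=g_u^\top q$ there. Under (H3), therefore,
$$|q|\le C_0|\varphi|\quad\text{on }(0,\tau).\tag{2.5}$$

## 3. Unique continuation for the adjoint equation.

In this section $Z$ is finite-dimensional, and $q,\chi,\varphi\in L^2$ and $\eta$ form an arbitrary solution of (2.4), (2.5). We want to bound $q$ on all of $(0,T)$ by $\varphi$. It suffices to do so for small $\tau$, because (2.5) remains true when $\tau$ is decreased.

Two estimates follow at once. First,
$$\|q\|_{L^2(0,\tau)}+\|\chi\|_{L^2(0,\tau)}\le C\|\varphi\|.\tag{3.1}$$
Second, a bounded, positive, nonincreasing weight $\omega$ satisfies $\omega\,(r*w)\le r*(\omega w)$, so
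$$\|\omega\chi\|\le C_1(\|\omega q\|+\|\omega\varphi\|),\qquad C_1=C_0+\|r\|_{L^1}.\tag{3.2}$$

Our first class of kernels is defined by the following condition.

**(A)** The derivatives $\partial_s^jk$ are continuous on $0\le s\le t\le T$ and satisfy $|\partial_s^jk|\le M_j$, where $R_j:=M_j/M_{j-1}$ is nondecreasing and $\sum1/R_j=\infty$.

Kernels that are analytic on the closed triangle satisfy (A). For this class we apply the differentiation procedure of [Be] to the adjoint equation. We then adapt Bang's proof of the Denjoy–Carleman theorem [Ba, NSV] to the resulting infinite system. The function $q$ itself need not be smooth.

**Theorem 3.1.** Under (A), there are $C,\nu$ such that $\|q\|\le C\tau^{-\nu}\|\varphi\|$.

**Proof:** Define $q_j$ as $q$ is defined, with $\partial_s^jk$ in place of $k$. These functions are absolutely continuous, $q_0=q$, and
$$q_j'(s)=q_{j+1}(s)-(\partial_s^jk)(s,s)^\top\chi(s).\tag{3.3}$$
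Normalize $\max|q|=1$ and set $\varepsilon=\|\varphi\|$. We must show $\varepsilon\ge c\tau^\nu$. We may assume $\varepsilon\le\varepsilon_0$, with a constant $\varepsilon_0\le1$ chosen below. Then $\|\chi\|_{L^1}+|\eta|\le C_2$, so
$$Q_j(s):=\frac{\max_{[0,s]}|q_j|}{C_2M_j}\le1 .$$
The function $B=\max_j2^{-j}Q_j$ is continuous and nondecreasing, and $B(T)\ge2^{-l_0}$ for a fixed integer $l_0$. For $s_1<s_2$, (3.3) and (2.4) give
$$Q_j(s_2)-Q_j(s_1)\le(s_2-s_1)\big(R_{j+1}Q_{j+1}(s_2)+C_3Q_0(s_2)\big)+C_3\varepsilon,$$
with $C_3$ independent of $j$.

Suppose that $B(s_1)=2^{-l-1}$ and $B(s_2)=2^{-l}$. The maximum defining $B(s_2)$ is attained at some $j\le l$. Multiplying the last inequality by $2^{-j}$, we get
$$2^{-l-1}\le(s_2-s_1)(2R_{l+1}+C_3)2^{-l}+C_3\varepsilon .$$
If $C_3\varepsilon\le2^{-l-2}$, it follows that $s_2-s_1\ge(8R_{l+1}+4C_3)^{-1}$.

By (A), we can choose $\nu$ so that the sum of these lower bounds over $l_0\le l<\nu$ exceeds $T$. Choose $\varepsilon_0$ with $C_3\varepsilon_0\le2^{-\nu-1}$. Then $B(0)>2^{-\nu}$, since otherwise $B$ would cross all these levels within time $T$. Thus $|q_j(0)|\ge c$ for some $j<\nu$.

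Repeated integration of (3.3), together with (3.1), gives
$$q(s)=\sum_{j<\nu}q_j(0)\frac{s^j}{j!}+O(s^\nu)+O(\varepsilon),\qquad0\le s\le\tau .$$
By scaling and equivalence of norms, the polynomial has $L^2(0,\tau)$ norm at least $c\tau^{\nu-1/2}$ when $\tau\le1$. Now (3.1) yields $C\varepsilon\ge c\tau^{\nu-1/2}-C\tau^{\nu+1/2}$, which proves the claim for small $\tau$. ///

Our second class allows singular kernels.

**(B)** $k(t,s)=a(t-s)$, where $a$ is real analytic on $(0,\infty)$ and $e^{-\sigma_0t}a\in L^1(0,\infty)$ for some $\sigma_0\ge0$. The Laplace transform $\hat a$ extends analytically to $\mathbb C\setminus(-\infty,\sigma_0]$, and
$$\sup_{\xi\ne0}|\hat a(-\lambda+i\xi)|\to0\quad\text{along some sequence }\lambda\to+\infty .$$
If $F_0\not\equiv0$, the integrals $\int|\hat a(-\lambda+i\xi)|^2d\xi$ are also bounded along this sequence.

**Lemma 3.2.** Let $a(t)=\int_{[0,\infty)}e^{-\beta t}\mu(d\beta)$, where $\mu$ is a matrix-valued measure with $\int(1+\beta)^{-1}|\mu|(d\beta)<\infty$. If $F_0\not\equiv0$, assume that $|\mu|$ is finite. Then (B) holds.

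By Bernstein's theorem, this includes every completely monotone kernel allowed in section 2.

**Proof:** We have $\hat a(\zeta)=\int(\zeta+\beta)^{-1}\mu(d\beta)$. Let $\lambda\in[S,2S]$, with $S\to\infty$. The range $\beta>3S$ contributes at most $3\int_{\beta>3S}\beta^{-1}|\mu|(d\beta)=o(1)$.

The remaining part of $\mu$ has total variation $o(S)$. The weak type $(1,1)$ bounds for the Hardy–Littlewood maximal function and the maximal Hilbert transform [S] give
$$\operatorname{meas}\Big\{\lambda:\ \sup_{\xi\ne0}\Big|\int_{[0,3S]}\frac{\mu(d\beta)}{\beta-\lambda+i\xi}\Big|>\delta\Big\}\le\frac C\delta\,|\mu|([0,3S]).$$
For each $\delta>0$ and large $S$, this set does not cover $[S,2S]$. This provides the required sequence. If $|\mu|$ is finite, we also have $|\hat a(-\lambda+i\xi)|\le C/|\xi|$, and the integral bound follows. ///

For some nonlocal operators, vanishing of both input and output on an interval already forces them to vanish everywhere; see [BS]. That property fails in class (B), for instance for $a=1$. The next proof uses the inequalities in (2.4) instead.

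**Theorem 3.3.** Under (B), for each $\tau>0$ there is $\Theta(\tau)$ such that $\|q\|\le\Theta(\tau)\|\varphi\|$.

**Proof:** First let $\varphi=0$. By (3.1), $q$ and $\chi$ vanish on $(0,\tau)$. Put $\psi=\chi\,dt+\eta\delta_T$, and extend $q$ to the real line by $q(s)=\int_{t>s}a(t-s)^\top\psi(dt)$. This function is analytic on $(-\infty,\tau)$, so it vanishes there. Hence it is supported in $[\tau,T]$.

For $\operatorname{Re}\zeta>\sigma_0$, Fubini's theorem gives
$$\int e^{\zeta s}q(s)\,ds=\hat a(\zeta)^\top\int e^{\zeta t}\psi(dt).$$
Both integrals are entire, so the identity holds for all nonreal $\zeta$. Apply Plancherel's theorem on the lines $\operatorname{Re}\zeta=-\lambda$ of (B):
$$\|e^{-\lambda s}q\|\le o(1)\,\|e^{-\lambda s}\chi\|+Ce^{-\lambda T}|\eta| .$$
By (3.2), $\|e^{-\lambda s}\chi\|\le C_1\|e^{-\lambda s}q\|$. By (2.4) and the Cauchy–Schwarz inequality, $e^{-\lambda T}|\eta|\le C\lambda^{-1/2}\|e^{-\lambda s}q\|$. Taking $\lambda$ large, we obtain $q=0$.

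If the theorem failed, there would be solutions with $\|q_i\|=1$ and $\|\varphi_i\|\to0$. Along a subsequence, $\chi_i$ converges weakly in $L^2$ and $\eta_i$ converges. By compactness, $q_i$ converges strongly. The right sides of the inequalities in (2.4) then converge strongly, so (2.4) and (2.5) pass to the limit. The limit has $\varphi=0$ and $\|q\|=1$, which we have excluded. ///

For fractional kernels we can recover a power of $\tau$. The proof is a Carleman estimate with a Taylor polynomial subtracted, a familiar device in unique continuation [JK]. See [R] for Carleman estimates for the fractional Laplacian.

**Theorem 3.4.** Let $k(t,s)=(t-s)^{\alpha-1}I/\Gamma(\alpha)$ with $\alpha>0$, and let $F_0\equiv0$. Then $\|q\|\le C\tau^{-\nu}\|\varphi\|$ for some $C,\nu$.

**Proof:** Let $\chi_1=\chi1_{(\tau,T)}$ and $h=K^*\chi_1$, with $h=0$ for $s>T$. Then $h=q$ on $(\tau,T)$, and $\|h\|_{L^2(0,\tau)}\le C\|\varphi\|$ by (3.1). The function $h$ is analytic near $0$. For an integer $\nu>\alpha$, let $\Pi$ be its Taylor polynomial of degree $\nu-1$ at $0$.

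For $\operatorname{Re}\zeta>0$,
$$\int_0^\infty s^{\zeta-1}h(s)\,ds=\frac{\Gamma(\zeta)}{\Gamma(\zeta+\alpha)}\int_\tau^Tt^{\zeta+\alpha-1}\chi_1(t)\,dt .$$
The continuation of the left side to $-\nu<\operatorname{Re}\zeta<1-\nu$ is the Mellin transform of $h-\Pi$, as one sees by splitting the integral at $s=1$. On the line $\operatorname{Re}\zeta=\frac12-\nu$, the reflection formula and the beta integral give
$$\left|\frac{\Gamma(\zeta)}{\Gamma(\zeta+\alpha)}\right|\le\left|\frac{\Gamma(1-\zeta-\alpha)}{\Gamma(1-\zeta)}\right|\le\frac{\Gamma(\nu+\frac12-\alpha)}{\Gamma(\nu+\frac12)}=:\epsilon_\nu ,$$
and $\epsilon_\nu\to0$. Put $\alpha'=\min(\alpha,\frac14)$, $\beta=\nu-\alpha'$ and $X=\|s^{-\beta}\chi_1\|$. Plancherel's theorem yields
$$\|s^{-\nu}(h-\Pi)\|_{L^2(0,\infty)}\le\epsilon_\nu T^{\alpha-\alpha'}X.\tag{3.4}$$
Since $s^{\nu-1-\beta}\in L^2(1,\infty)$, scaling and then (3.4) give
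$$\|s^{-\beta}\Pi\|_{L^2(\tau,\infty)}\le C_\nu\tau^{-\beta}\|\Pi\|_{L^2(0,\tau)}\le C_\nu'\big(\tau^{-\beta}\|\varphi\|+\tau^{\alpha'}X\big).$$
Using (3.4) once more,
$$\|s^{-\beta}q\|_{L^2(\tau,T)}\le(\epsilon_\nu T^\alpha+C_\nu'\tau^{\alpha'})X+C_\nu'\tau^{-\beta}\|\varphi\| .$$
On the other hand, (3.2) with $\omega=\max(s,\tau)^{-\beta}$ and (3.1) give
$$X\le C_1\|s^{-\beta}q\|_{L^2(\tau,T)}+C\tau^{-\beta}\|\varphi\|.$$
Fix $\nu$ with $C_1\epsilon_\nu T^\alpha\le\frac14$. For small $\tau$ the term containing $X$ can be absorbed, and the theorem follows. ///

## 4. The strict principle of optimality and smoothness of the value function.

Bellman's principle says that the remaining part of an optimal control is optimal. We now show that it is a strict minimizer, with global quadratic growth.

**Theorem 4.1.** Assume (H1)–(H3) and either (A) or (B). There is a continuous function $\gamma:(0,T)\to(0,1]$ such that, for every $x_0$ and every optimal control $u$,
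$$J(u+v)-J(u)\ge\gamma(\tau)\|v\|^2\qquad\text{for all }v\in L^2\text{ vanishing on }(0,\tau).\tag{4.1}$$
Under (A), or under the hypotheses of Theorem 3.4, one can take $\gamma(\tau)=c\tau^\nu$ for some $c,\nu>0$.

**Proof:** The fractional kernels satisfy (B), since $\hat a(\zeta)=\zeta^{-\alpha}I$. As $\Phi(u)=0$, we have $\varphi=\Phi(u+v)$. Sections 2 and 3 give
$$\|v\|\le C_1(\|q\|+\|\varphi\|)\le C_1(1+\Theta(\tau))\|\varphi\|,$$
where $\Theta(\tau)$ is a constant times a power of $\tau$ in the cases mentioned. By (2.3), $\|\varphi\|^2\le4\Lambda(J(u+v)-J(u))$. This proves (4.1).

The best constant $\gamma_0(\tau)\le1$ is nondecreasing in $\tau$, so $T^{-1}\int_0^\tau\gamma_0$ is a continuous admissible choice. ///

For analytic data we can dispense with (H3), and hence with any special structure of $f$. The mechanism is the one that prevents normal geodesics from branching in analytic sub-Riemannian geometry; compare [MR].

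**Theorem 4.2.** Assume (H1) and (H2). Let $f$ be real analytic on $[0,T]^2\times\mathbb R^n\times\mathbb R^m$, and let $F$ and $x_0$ be real analytic. Then (4.1) holds for all optimal controls, with a continuous $\gamma:(0,T)\to(0,1]$ that may depend on $x_0$.

**Proof:** Let $u$ be optimal, and let $\psi^0$ be the density of its co-state. By (H2), $W=(x,u,\psi^0)$ is continuous. Fix $t_0\in(0,T)$, and split at $t_0$ the integrals in (1.1), in (2.1) and in the equation $H_u=0$. The functions
$$x_0(t)+\int_0^{t_0}f(t,s,x(s),u(s))\,ds,\qquad F(s,x,u)+\int_{[t_0,T]}f(t,s,x,u)\cdot\psi(dt)$$
are analytic in $t$ and in $(s,x,u)$ respectively. Thus the three equations have the form
$$\mathcal A(t,W(t))=\int_{t_0}^t\mathcal B(t,s,W(t),W(s))\,ds,\tag{4.2}$$
with $\mathcal A,\mathcal B$ analytic. The matrix $\mathcal M=\mathcal A_W(t_0,W(t_0))$ is block triangular with diagonal blocks $I,H_{uu},I$, so it is invertible.

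The map $W\mapsto W-\mathcal M^{-1}(\mathcal A-\int\mathcal B)$ is a contraction of a small ball about the constant $W(t_0)$. This is true both for continuous functions on a short interval about $t_0$ and for bounded holomorphic functions on a small disc. By uniqueness of the fixed point, $W$ is analytic on $(0,T)$.

Any $L^2$ solution of the linearized optimality system along $u$ is continuous. Since $W$ is analytic, the same splitting puts that system in the form (4.2). Its solutions are therefore analytic too.

Suppose that (4.1) fails at $\tau$ for every positive constant. Then there are optimal $u_i$ and nonzero $v_i$, vanishing on $(0,\tau)$, with $J(u_i+v_i)-J(u_i)=o(\|v_i\|^2)$. Coercivity shows that $v_i$ is bounded, and (2.3) gives $\|\varphi_i\|=o(\|v_i\|)$. By Lemma 2.1, along a subsequence $u_i$ and $u_i+v_i$ converge to optimal controls. These are analytic and agree on $(0,\tau)$, so both equal one control $u$.

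By the mean value formula, the differences $z_i,q_i,\chi_i,\eta_i,v_i$, divided by $\|v_i\|$, solve a linear system with source $\varphi_i/\|v_i\|\to0$. Its coefficients are bounded and, along a subsequence, converge almost everywhere to those of the linearized system along $u$. Along a further subsequence, the normalized $z_i$ and $q_i$ converge strongly by compactness. By (H2), so does $v_i/\|v_i\|$.

The limit solves the linearized system, and its control component has norm one and vanishes on $(0,\tau)$. This contradicts analyticity. Continuity of $\gamma$ is arranged as before. ///

From now on, constants may depend on $\|x_0\|_\infty$. We let the kernel vary, and write $V(\tau,y;\tilde k)$ for the value with kernel $\tilde k$. The kernel $\tilde k$ need only satisfy the continuity and integrability assumptions of section 2.

**Theorem 4.3.** Assume the hypotheses of Theorem 4.1 or of Theorem 4.2. There is $c_0>0$ with the following property. Let $y_\tau^*$ be the state of any optimal control at a time $\tau\in(0,T)$. On the ball
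$$\|y-y^*_\tau\|_\infty+|||\tilde k-k|||<c_0\gamma(\tau)^2,\tag{4.3}$$
the problem with data $(\tau,y,\tilde k)$ has a unique optimal control. This control, as an element of $L^\infty$, and the value $V(\tau,y;\tilde k)$ are $C^\infty$ functions of $(y,\tilde k)$. Their derivatives of order $j\ge1$ are bounded by $C_j\gamma(\tau)^{1-2j}$.

**Proof:** Write $\pi=(y,\tilde k)$, $\bar\pi=(y_\tau^*,k)$ and $\gamma=\gamma(\tau)$. Let $\delta$ be the left side of (4.3), and let $\bar u$ be the given optimal control restricted to $(\tau,T)$.

Substitution into $g,F$ and their derivatives is smooth on $L^\infty$. The linearized state and adjoint equations have uniformly bounded inverses for $\tilde k$ near $k$. Hence $J_\tau(u;\pi)$ and $\Phi(u;\pi)\in L^\infty$ are smooth in $(u,\pi)$. Their derivatives are bounded when $\|u\|_\infty$ is bounded and $\delta$ is small.

Let $u=\bar u+v$ be any optimal control for $\pi$. It exists and is uniformly bounded, by Lemma 2.1. By (4.1) and the optimality of $u$,
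$$\gamma\|v\|^2\le\big[J_\tau(u;\bar\pi)-J_\tau(\bar u;\bar\pi)\big]-\big[J_\tau(u;\pi)-J_\tau(\bar u;\pi)\big]\le C\delta\|v\| .$$
The last step follows by integrating $\Phi(\cdot;\bar\pi)-\Phi(\cdot;\pi)$ along the segment from $\bar u$ to $u$. Also $\|\Phi(u;\bar\pi)\|_\infty\le C\delta$, because $\Phi(u;\pi)=0$. Lemma 2.2 now gives
$$\|u-\bar u\|_\infty\le C\delta/\gamma .\tag{4.4}$$

Let $L=D_u\Phi(\bar u;\bar\pi)$. By (4.1), $\langle Lv,v\rangle\ge2\gamma\|v\|^2$ for all bounded $v$. Applying Lemma 2.2 to $\varepsilon v$ and letting $\varepsilon\to0$, we get
$$\|v\|_\infty\le C(\|v\|+\|Lv\|_\infty)\le C\gamma^{-1}\|Lv\|_\infty .$$
The operator $L$ is multiplication by $H_{uu}$ plus a compact operator on $L^\infty$. By the Fredholm alternative it is invertible, with $\|L^{-1}\|\le C/\gamma$.

For small $c_1$ and $\delta\le c_0\gamma^2$, with $c_0$ smaller still, the map $u\mapsto u-L^{-1}\Phi(u;\pi)$ is a $\frac12$-contraction of the ball $\|u-\bar u\|_\infty\le c_1\gamma$ into itself. By (4.4), every optimal control lies in this ball, so it is the unique fixed point.

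The implicit function theorem gives smoothness. The bounds follow by induction from differentiating $\Phi(u(\pi);\pi)=0$ and $V=J_\tau(u(\pi);\pi)$, since $\|(D_u\Phi)^{-1}\|\le C/\gamma$ on the ball. ///

The result extends to most histories, whether optimal or not.

**Theorem 4.4.** Assume the hypotheses of Theorem 4.1, and fix $x_0$ and $\tau\in(0,T)$. For an open dense set of histories in $L^\infty(0,\tau)$, the state $y_\tau$ has a neighbourhood on which the optimal continuation is unique and $V(\tau,\cdot)$ is $C^\infty$.

**Proof:** The set of such histories is open, because $y_\tau$ depends continuously on the history.

Given a bounded history $\hat u$, replace $F$ on $(0,\tau)$ by $M|u-\hat u(t)|^2$. This does not increase $P$, and (H1)–(H3) hold for large $M$. An optimal control of the modified problem satisfies $2M(u-\hat u)=-g_u^\top p$ on $(0,\tau)$, so it is within $C/M$ of $\hat u$ there. The problem after time $\tau$ is unchanged, and Theorem 4.3 applies at the state which this control produces. ///

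## 5. Connection with dynamic programming and the polynomial approximations.

Throughout this section we assume the hypotheses of Theorem 4.1 or of Theorem 4.2. Let $\mathcal O(\tilde k)$ be the set of $(\tau,y)$ that satisfy (4.3) for some optimal control. It is open, because $\gamma(\tau)$ and $y_\tau^*$ are continuous in $\tau$. The set $\mathcal O(k)$ contains every optimal trajectory from $x_0$ at all times $0<\tau<T$.

**Theorem 5.1.** Let $g$ and $F$ be continuous in $t$. Then $V(\cdot,\cdot\,;\tilde k)$ is $C^1$ on $\mathcal O(\tilde k)$. Its derivative $D_yV$ is the co-state $\psi$ of the optimal control, and
$$\partial_\tau V+\min_{u\in\mathbb R^m}\Big\{F(\tau,y(\tau),u)+\int_{[\tau,T]}\tilde k(t,\tau)g(\tau,y(\tau),u)\cdot D_yV(dt)\Big\}=0.\tag{5.1}$$
The minimum is attained exactly at the initial value of the optimal control.

**Proof:** Let $K$ correspond to $\tilde k$, with integration starting at $\tau$. A variation $h$ of $y$ produces the linearized change $z=h+K(g_xz)$. By (2.1), the linearized change of cost is $\langle\psi,z\rangle-\int p\cdot g_xz=\langle\psi,h\rangle$. Since $\Phi=0$ at the optimum, $D_yV=\psi$.

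Let $(\tau_i,y_i)\to(\tau,y)$ in $\mathcal O(\tilde k)$. By Lemma 2.1 and compactness, the optimal $x_i$ and $p_i$ converge uniformly along a subsequence. By (H2) and the equation $H_u=0$, the controls converge boundedly almost everywhere. Comparison with any fixed bounded control shows that the limit is optimal for $(\tau,y)$. By uniqueness, the whole sequence converges. Thus $V$, $\psi$ (in total variation) and $p$ (in the uniform norm) depend continuously on $(\tau,y)$.

Apply a control with a fixed bound on $(\tau,\tau+h)$, and let $y^h$ be the resulting state. Integrating $D_yV$ along the segment from $y$ to $y^h$, we find
$$V(\tau+h,y^h)-V(\tau+h,y)=\int_\tau^{\tau+h}p(\tau)\cdot g(s,x(s),u(s))\,ds+o(h),$$
uniformly in the control. Take the bound large enough to include the optimal control. Bellman's principle then gives
$$V(\tau,y)-V(\tau+h,y)=h\min_uH(\tau,y(\tau),u,p(\tau))+o(h).$$
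So the continuous function $V$ has a continuous right derivative in $\tau$, and (5.1) follows. The last assertion follows from $H_u=0$ and (H2). ///

The coordinates of [Be] are given by
$$y(t)=x_0(t)+\sum_{j\ge1}\xi_j\frac{(t-\tau)^{j-1}}{(j-1)!},\qquad\xi\in\ell^\infty .$$
Writing $\mathcal V(\tau,\xi)=V(\tau,y)$, we obtain on $\mathcal O(\tilde k)$
$$\frac{\partial\mathcal V}{\partial\xi_j}=\int_{[\tau,T]}\frac{(t-\tau)^{j-1}}{(j-1)!}\,\psi(dt).\tag{5.2}$$
This is the relation between the two co-states sought in [Be, section 4], with the exponent and the terminal term of formula (4.14) there corrected. Differentiability along optimal trajectories no longer has to be assumed.

Now let $k_N$ be a polynomial of degree $N$ in $t$, with coefficients continuous in $s$. Put $V_N=V(\cdot,\cdot\,;k_N)$ and $\xi_j=0$ for $j>N+1$. By the chain rule, (5.1) becomes
$$\partial_\tau\mathcal V_N+\min_u\Big\{F+\sum_{j=1}^{N+1}\frac{\partial\mathcal V_N}{\partial\xi_j}\cdot\big[(\partial_t^{j-1}k_N)(\tau,\tau)\,g+\xi_{j+1}\big]\Big\}=0,$$
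where $F$ and $g$ are evaluated at $(\tau,x_0(\tau)+\xi_1,u)$. Thus the finite-dimensional equations hold classically on the region (4.3), whose radius does not depend on $N$.

**Theorem 5.2.** Let $(y,k)$ and $(y_N,k_N)$ lie in the same ball (4.3), with optimal controls $u$ and $u_N$. Put $\delta_N=\|y_N-y\|_\infty+|||k_N-k|||$ and $\gamma=\gamma(\tau)$. Then, for all $j\ge0$,
$$\|D_y^jV_N(\tau,y_N)-D_y^jV(\tau,y)\|\le C_j\gamma^{-2j-1}\delta_N,$$
$$\|u_N-u\|_\infty\le C\gamma^{-1}\delta_N,\qquad 0\le J_\tau(y,u_N)-V(\tau,y)\le C\gamma^{-2}\delta_N^2 .$$
Moreover, if $|||k_N-k|||\to0$ and $\tau$ is fixed, then for large $N$ every optimal trajectory of the approximate problem from $x_0$ lies in $\mathcal O(k_N)$ at time $\tau$.

**Proof:** The first two estimates follow from Theorem 4.3 and the mean value theorem. The third follows from the second and (2.3), since $\Phi(u)=0$.

Optimal controls of the approximate problems from $x_0$ are uniformly bounded, so they form a minimizing sequence for $J$. By Lemma 2.1, every subsequence has a further subsequence converging in $L^2$ to an optimal control. Because the controls are bounded, the corresponding states (1.3) converge uniformly. This proves the last assertion. ///

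The loss of cost in [Be, Theorem 2.3] is bounded to first order in the approximation error. Near optimal states it is of second order.

## 6. Kernels for which optimal trajectories branch.

We finally ask whether (A) and (B) could be replaced by smoothness, or by analyticity off the diagonal. The answer is no in both cases.

Fix $\tau\in(0,T)$ and a continuous scalar kernel $k(t,s)=a(t-s)$. Suppose there are continuous functions $A$ and $p\not\equiv0$ such that
$$p(s)=a(T-s)+\int_s^Ta(t-s)A(t)p(t)\,dt,\qquad p=0\text{ on }[0,\tau].\tag{6.1}$$
Consider the problem
$$x=a*(Ax+u),\qquad J(u)=\tfrac12\|u\|^2+M\cos x(T),\qquad M\|p\|^2>1.\tag{6.2}$$
It satisfies (H1)–(H3). Pairing the state equation with $\psi=Ap\,dt+\delta_T$ gives $x(T)=\int pu$. In the same way,
$$V(\tau,y)=\min_{X\in\mathbb R}\Big\{\frac{X^2}{2\|p\|^2}+M\cos\big(X+\langle\psi,y\rangle\big)\Big\}.$$
Every history gives $\langle\psi,y_\tau\rangle=0$. The minimum is then attained at two points $\pm X_*\ne0$, where $M\sin X_*=X_*/\|p\|^2\neq0$.

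It follows that every history has two optimal continuations $\pm X_*p/\|p\|^2$, and that $V(\tau,\cdot)$ is not differentiable at any reachable state. These two controls, extended by zero, are also optimal on $[0,T]$. Thus (6.1) makes the conclusions of Theorems 4.1, 4.3 and 4.4 all fail. In this case we say that $a$ *admits branching at* $\tau$.

**Theorem 6.1.** Suppose that $M_j/M_{j-1}$ is nondecreasing and $\sum M_{j-1}/M_j<\infty$. Then some kernel with $|a^{(j)}|\le M_j$ and $a(0)>0$ admits branching at $\tau$.

**Proof:** The Denjoy–Carleman construction [H, section 1.3] gives such a function $a$ that vanishes on $[T-\tau,\infty)$. Take $A=0$ and $p(s)=a(T-s)$. ///

**Remark 6.1.** Take $k=1$ and $g=p(t)u$, with $p\not\equiv0$ smooth and zero on $[0,\tau]$. The cost in (6.2) again produces branching. Hence (H3) cannot be dropped from Theorem 4.1, nor analyticity from Theorem 4.2.

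The kernel in Theorem 6.1 has finite memory. Our last example is strictly positive for $t>0$. For $\theta>1$, define $a_\theta$ by
$$\hat a_\theta=1/E,\qquad E(\zeta)=\prod_{j\ge1}(1+\zeta/j^\theta)=\sum_{j\ge0}E_j\zeta^j .$$
This is the impulse response of an infinite cascade of first-order lags with rates $j^\theta$. Put $\rho=1/\theta$. The function $E$ has order $\rho$ and finite type, and by [L, Lecture 12],
$$\log|E(Re^{i\vartheta})|=\Big(\frac{\pi\cos\rho\vartheta}{\sin\pi\rho}+o(1)\Big)R^\rho\qquad(R\to\infty),\tag{6.3}$$
uniformly on compact subsets of $|\vartheta|<\pi$.

Therefore $a_\theta$ is smooth on $\mathbb R$ and vanishes for $t\le0$. Moving the inversion contour to the rays $\arg\zeta=\pm3\pi/4$ shows that $a_\theta$ is analytic for $t>0$, and that $E(D)a_\theta=0$ there, where $D=d/dt$. It is a convolution of exponential densities, one of them $e^{-t}$, so $e^ta_\theta$ is nonnegative and nondecreasing. By analyticity, $a_\theta>0$ for $t>0$.

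**Theorem 6.2.** If $\theta>2$, then $a_\theta$ satisfies (B). If $1<\theta<2$, then $a_\theta$ admits branching at every $\tau\in(0,T)$.

**Proof:** Let $\theta>2$. The entire function $G=E/(1+\zeta)$ has order less than $\frac12$. By the Phragmén–Lindelöf theorem it is unbounded on the negative axis. Factor by factor, $|G(-\lambda+i\xi)|\ge|G(-\lambda)|$. So along some sequence $\lambda\to\infty$ we have $|\hat a_\theta(-\lambda+i\xi)|\le|1-\lambda+i\xi|^{-1}$, which gives (B).

Now let $1<\theta<2$, so that $\frac12<\rho<1$, and choose $\sigma\in(\rho,1)$. Let $\mathcal G$ be the Gevrey algebra of functions satisfying locally $|h^{(j)}|\le C^{j+1}j!^{1/\sigma}$. It contains the analytic functions and cutoff functions.

Since $0\le E_j\le C^{j+1}j!^{-1/\rho}$, the series $E(-D)h=\sum E_j(-1)^jh^{(j)}$ converges locally uniformly for $h\in\mathcal G$ and defines a local operator. For compactly supported $h\in\mathcal G$, the Fourier transform gives
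$$\int_s^\infty a_\theta(t-s)\,E(-D)h(t)\,dt=h(s).\tag{6.4}$$

Consider the one-sided stable density
$$b(t)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=\lambda}e^{\zeta t-\zeta^\sigma}d\zeta\qquad(\lambda>0).$$
It belongs to $\mathcal G$, vanishes for $t\le0$, and is positive for $t>0$. We claim that
$$E(-D)b(t)/b(t)\to0\qquad\text{as }t\downarrow0 .\tag{6.5}$$
Take $\lambda=(\sigma/t)^{1/(1-\sigma)}$. The classical asymptotic formula $b(t)\sim c\,\lambda^{1-\sigma/2}e^{\lambda t-\lambda^\sigma}$ [Z, section 2.5] gives, for small $t$,
$$\frac{|E(-D)b(t)|}{b(t)}\le\int_{\mathbb R}|E(-\zeta)|\,e^{\lambda^\sigma-\operatorname{Re}\zeta^\sigma}d\xi,\qquad\zeta=\lambda+i\xi .$$
With $\vartheta=\arg\zeta$, we have
$$\operatorname{Re}\zeta^\sigma-\lambda^\sigma=|\zeta|^\sigma(\cos\sigma\vartheta-\cos^\sigma\vartheta).$$
The bracket is positive for $0<|\vartheta|\le\pi/2$, by strict concavity of $\log\cos$.

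Since $\rho>\frac12$, we can fix $\vartheta_0\in(0,\pi/2)$ with $\rho(\pi-\vartheta_0)>\pi/2$. By (6.3), $|E(-\zeta)|\le Ce^{-c|\zeta|^\rho}$ when $|\vartheta|=\vartheta_0$. The same holds for $|\vartheta|\le\vartheta_0$, because $|E(-\lambda-i\xi)|$ increases with $|\xi|$. For $|\vartheta|\ge\vartheta_0$, the integrand is at most $Ce^{C|\zeta|^\rho-c|\zeta|^\sigma}$. So the integrand is everywhere at most $Ce^{-c|\zeta|^\rho}$, and (6.5) follows since $\lambda\to\infty$.

Choose $\beta\in\mathcal G$ with $0\le\beta\le1$, equal to $1$ near $[0,\tau]$ and compactly supported in $(-1,T)$. Set
$$h(s)=\beta(s)\big(b(s-\tau)-a_\theta(T-s)\big),\qquad p(s)=h(s)+a_\theta(T-s).$$
Then $h\in\mathcal G$, $p=0$ on $[0,\tau]$, and $p>0$ on $(\tau,T)$. The function $E(-D)h$ vanishes near $T$. Near $[0,\tau]$ it equals $(E(-D)b)(s-\tau)$, because $E(D)a_\theta=0$.

Define $A=E(-D)h/p$ on $(\tau,T)$ and $A=0$ elsewhere. By (6.5), $A$ is continuous. Since $Ap=E(-D)h$ on $[0,T]$, formula (6.4) gives (6.1). ///

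**Remark 6.2.** We have not decided the case $\theta=2$, nor whether $\gamma(\tau)$ is bounded below by a power of $\tau$ for every completely monotone kernel.
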